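# Anchored Priority Sketches: Near-Optimal Estimation of Subpopulation Weight from Coordinated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Kaplan showed how to use the total weight of a set when estimating from a weighted sample without replacement. Their subset conditioning estimator is unbiased, exact on the whole set, and better than rank conditioning on every subpopulation. However, it is tied to a sampling method whose variance can exceed the optimum by an unbounded factor. Priority sketches have a nearly optimal sum of per-item variances, but their estimator is not exact on the whole set.

We obtain both advantages by adding a constant number of items, called *anchors*, to a priority sketch. The sketch remains coordinated and mergeable, and it has nonnegative unbiased adjusted weights that sum to the total weight. With one anchor the weights have a closed form, and $j+3$ stored items match the average variance of the best summary with $j$ items, for every input and every subpopulation size. At least one extra item is necessary. With a sufficiently large constant number of anchors, every subpopulation $J\subseteq I$ has variance at most $V(J)V(I\setminus J)/V(I)$, where $V$ is the variance under priority sampling.

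## 1 Introduction

A sample of a weighted set $I$ is often taken long before anyone knows what will be asked of it. A router, for example, keeps a few flow records, and an operator later asks for the traffic of one customer. The answer is an estimate of the weight of a *subpopulation* $J\subseteq I$, obtained by summing *adjusted weights* over the sampled members of $J$.

When many sets are summarized, it is useful for their samples to be coordinated. We call a sampling scheme *consistent* if the samples of all subsets of a weighted ground set are defined on one probability space and
$$S(I)\cap I'\subseteq S(I')\qquad\text{whenever } I'\subseteq I .$$
The sample of a union then lies within the samples of its parts. Bottom-$k$ sketches, which keep the $k$ items of smallest random rank, are the standard example. They include weighted sampling without replacement (WS) and priority sampling (PRI) [6, 11].

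Cohen and Kaplan [4] gave a rank conditioning (RC) estimator for every bottom-$k$ sketch. For WS sketches with known total weight they gave the subset conditioning (SC) estimator. They proved that it is exact on $I$ and improves on RC for every subpopulation, and they observed that the derivation seems to need exponential ranks.

This restriction is costly. On some inputs, every estimator based on up to $j+(\ln j)/2$ WS samples has average variance $\Omega(\log j)$ times that of the best summary of size $j$ [3, Appendix B]. For PRI, one extra item suffices to match the optimal sum of per-item variances [13]. But the PRI estimator has zero covariances, so on subpopulations containing $t$ of the $n$ items its guarantee loses a factor $(n-1)/(n-t)$ [14].

VarOpt sampling [3] has optimal average variance for all $t$. Recent correlated sampling schemes [1, 2] can realize its inclusion probabilities so that similar inputs have similar samples. Neither approach can be made consistent (Proposition 4.2). To our knowledge, no consistent scheme of fixed size was known to reach the optimum for all $t$ with a bounded number of extra items. We give one.

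**Overview.** Section 2 fixes notation. Section 3 defines the sketch, which consists of $k$ priority samples and $r$ WS samples, the anchors, from the remaining items. Let $\theta$ be the $k$th smallest priority rank and $L$ the weight outside the sketch. For $r=1$, each stored item keeps its own weight $w_i$ and receives a share of $L$ proportional to
$$\frac{(1-w_i\theta)_+}{L+w_i}.$$

The derivation averages an estimator of Des Raj [5] over the orders in which the sample could have been drawn. This device is due to Murthy [10]. For a pure WS sample it gives the SC estimator, which also appears as the unordered set estimator of [8]. The use of one size-biased draw to make another design exact goes back to Midzuno [9] and Sampford [12]. Our contributions are the combination with priority ranks and the variance analysis.

Section 4 proves that with one anchor, three extra items suffice for optimal average variance at every subpopulation size (Theorem 4.1). Section 5 treats individual subpopulations (Theorem 5.1). It proves the Cohen–Kaplan domination property with the nearly optimal PRI estimator as the benchmark, and in a stronger form, at the cost of $O(1)$ anchors.

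## 2 Preliminaries

Let $I$ have $n$ items with weights $w_i>0$ and total weight $W$. Put $L(R)=W-w(R)$ for $R\subseteq I$. We write $R-i$ for $R\setminus\{i\}$, and $z_\pm=\max(\pm z,0)$.

A *summary* is a random vector $a$, supported on a sample, with $\mathbb E a_i=w_i$. Let $a(J)=\sum_{i\in J}a_i$ and $\Sigma V=\sum_i\operatorname{Var}a_i$. By [14, Theorem 1], the average of $\operatorname{Var}a(J)$ over all $J$ of size $t$ is
$$\frac tn\Big(\frac{n-t}{n-1}\,\Sigma V+\frac{t-1}{n-1}\operatorname{Var}a(I)\Big).\tag{1}$$
Let $\mathrm{OPT}_j$ be the least $\Sigma V$ of any summary of $(I,w)$ with expected size at most $j$.

**PRI sketches.** Items receive independent ranks $\rho_i$, uniform on $[0,1/w_i]$. Fix $k\ge2$. Let $T$ be the $k$ items of smallest rank and $\theta$ the largest rank in $T$. The RC adjusted weight of $i\in T$ is $\max(w_i,1/\tau)$, where $\tau$ is the $(k+1)$st smallest rank. These weights are unbiased and uncorrelated [6]. We denote their variances by $v_i$, so the RC variance on $J$ is $V(J)=\sum_{i\in J}v_i$.

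**Poisson sums.** Assume $n\ge k+2$. Almost surely $\theta<\theta_{\max}$, the reciprocal of the $k$th largest weight. For a value $\theta\in(0,\theta_{\max})$ put
$$p_i=\min(1,w_i\theta),\qquad c_i=1-p_i,\qquad \mu=\sum_ip_i .$$
An item is *heavy* if $p_i=1$ and *light* otherwise. Let $h$ be the number of heavy items, let $m=k-h\ge1$, and let $\sigma=\mu-h$. For $R\subseteq I$ define
$$\pi(R)=\prod_{i\in R}p_i\prod_{i\notin R}c_i,\qquad \ell(R)=\sum_{i\notin R}p_i,\qquad C(R)=\sum_{i\in R}c_i,\qquad Z(R)=\sum_{i\in R}\frac{c_i}{\ell(R)+p_i}.$$
We consider only sets with $\pi(R)>0$. They contain all heavy items, so $\ell(R)=\theta L(R)$. Also
$$\ell(R)-C(R)=\mu-|R|.\tag{2}$$

Write $\langle f\rangle_j=\sum_{|R|=j}\pi(R)f(R)$ and $P_j=\langle1\rangle_j$. Since $p_x\pi(R)=c_x\pi(R\cup\{x\})$ for $x\notin R$, we have the usual exchange identity
$$\Big\langle\sum_{x\notin R}p_xf(R,x)\Big\rangle_j=\Big\langle\sum_{x\in R\text{ light}}c_xf(R-x,x)\Big\rangle_{j+1}.\tag{3}$$
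Taking $f=1$ and $f=1/\ell$ gives
$$\langle C\rangle_{k+1}=\langle\ell\rangle_k,\qquad \langle Z\rangle_{k+1}=P_k.\tag{4}$$

Primes denote derivatives in $\theta$, which exist except at the points $1/w_i$. We have $\theta\mu'=\sigma$. Differentiating $\pi$ and applying (3) gives
$$\theta\pi'(R)=\Big(|R|-h-\sum_{x\notin R}\frac{p_x}{c_x}\Big)\pi(R),\qquad \theta P_k'=mP_k-(m+1)P_{k+1}.\tag{5}$$

For a light item $i$, a superscript $i$ refers to the same objects for the set $I-i$. That set has the same $h$ and $m$, and (3)–(5) hold for it. Terms carrying a factor $c_i$ are taken to be zero when $i$ is heavy. Finally, let $d\lambda=m\theta^{-3}d\theta$ on $(0,\theta_{\max})$.

**Lemma 2.1.** *The pair $(T,\theta)$ has density $(m/\theta)\pi(T)$, and $v_i=\int p_ic_iP^i_k\,d\lambda$.*

*Proof.* The item of rank $\theta$ is one of the $m$ light items of $T$. Each choice $x$ contributes density $w_x\pi(T)/p_x=\pi(T)/\theta$.

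Given that the $k$th smallest rank in $I-i$ equals $\theta$, the RC weight of $i$ has mean $w_i$ and variance $\theta^{-2}p_ic_i$. Where $i$ is light, this rank has density $(m/\theta)P^i_k$ below $\theta_{\max}$ and density zero above it. ∎

## 3 Adjusted weights using the total weight

**Definition 3.1.** Give each item a second, independent rank, exponentially distributed with parameter $w_i$. For $r\ge1$, the *anchors* $X_1,\dots,X_r$ are the $r$ items of $I\setminus T$ with smallest second rank, in increasing order. Put $S_t=T\cup\{X_1,\dots,X_t\}$. The *anchored sketch* stores $W$ and the $k+r$ items of $S=S_r$, with their weights and ranks.

If $n\le k+r$, the sketch stores everything and we use $a=w$. From now on $n>k+r$.

**Lemma 3.2.** *The scheme is consistent, and $S(I_1\cup I_2)=S(S(I_1)\cup S(I_2))$.*

*Proof.* Let $I'\subseteq I$. Then $T(I)\cap I'\subseteq T(I')$, so $I'\setminus T(I')\subseteq I\setminus T(I)$. An anchor of $I$ that lies in $I'$ is therefore either in $T(I')$ or an anchor of $I'$. This proves consistency. The second claim follows because deleting items outside the sample does not change the sample. ∎

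Total weights add over disjoint sets. The sketch can thus be computed over distributed data, or over a stream in $O(\log(k+r))$ time per item, and the result does not depend on the order of processing.

**The estimator.** Given the priority ranks and the earlier anchors, $X_t$ equals $i\notin S_{t-1}$ with probability $w_i/L(S_{t-1})$. Hence the Des Raj vector
$$Y_t(i)=w_i\mathbf 1\{i\in S_{t-1}\}+L(S_{t-1})\mathbf 1\{i=X_t\}$$
has mean $w$ given $\theta,T,X_1,\dots,X_{t-1}$. We define
$$a=\mathbb E[Y_r\mid S,\theta],$$
where $S$ is an unordered set that does not record which items are anchors. Below, $e_j$ is the $j$th elementary symmetric polynomial.

**Lemma 3.3.** *We have $\mathbb E[a\mid\theta]=w$ and $a(I)=W$. The vector $a$ vanishes outside $S$. For $i\in S$ it equals $a_i=w_i+L(S)q_i$, where $q$ is the probability vector on $S$ with*
$$q_i\propto c_i\int_0^\infty e^{-(L(S)+w_i)z}\;e_{r-1}\Big(\frac{c_j(1-e^{-w_jz})}{w_j}:j\in S-i\Big)\,dz .$$
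*For $r=1$,*
$$\Pr[S\mid\theta]=\frac{\pi(S)Z(S)}{P_k},\qquad q_i=\frac{c_i}{(\ell(S)+p_i)Z(S)}.\tag{6}$$

*Proof.* The first claims are inherited from $Y_r$, with $q_i=\Pr[X_r=i\mid S,\theta]$.

Let $H\subseteq S$ consist of $r$ light items. By Lemma 2.1,
$$\Pr[T=S\setminus H\mid\theta]=\frac{\pi(S)}{P_k}\prod_{j\in H}\frac{c_j}{\theta w_j}.$$
Given this event, the anchors are $H$, with $i$ last, with probability
$$\int_0^\infty w_ie^{-(L(S)+w_i)z}\prod_{j\in H-i}(1-e^{-w_jz})\,dz .$$
Multiplying and summing over $H\ni i$ gives the formula for $q$. For $r=1$ the product is $\pi(S)c_i/\big(P_k(\ell(S)+p_i)\big)$, which gives (6). ∎

So $a$ can be computed from the sketch, and for $r=1$ this takes $O(k)$ operations. Let $a^{(1)}=\mathbb E[Y_1\mid S_1,\theta]$ be the estimator that uses only the first anchor.

**Lemma 3.4.** *We have $\mathbb E[Y_t\mid S,\theta]=a$ for $1\le t\le r$, and $\mathbb E[a^{(1)}\mid S,\theta]=a$.*

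*Proof.* For $t<r$, condition on $\theta$, on $T$, on the unordered pair $\{X_t,X_{t+1}\}=\{i,j\}$, and on all other anchors. Put $L=L(S_{t+1})$. Item $i$ comes first with probability $(L+w_i)/(2L+w_i+w_j)$. Both $Y_t(i)$ and $Y_{t+1}(i)$ then have mean
$$\frac{(L+w_i)(L+w_i+w_j)}{2L+w_i+w_j}.$$
The symmetric statement holds for $j$, and the other coordinates of the two vectors coincide. This proves the first claim.

Given $S_1$ and $\theta$, the later anchors are independent of $X_1$. So $a^{(1)}=\mathbb E[Y_1\mid S_1,S,\theta]$, and the second claim follows from the first. ∎

In particular, no linear statistic has larger variance under $a$ than under $a^{(1)}$.

## 4 Average variance

**Theorem 4.1.** *For $k\ge3$ and $r\ge1$, the adjusted weights $a$ satisfy $\Sigma V\le\mathrm{OPT}_{k-2}$. Consequently, take one anchor and $j+3$ items in total, where $j\ge1$. For every input and every $t$, the average variance over subpopulations of size $t$ is at most that of any summary of expected size $j$.*

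*Proof.* The second statement follows from the first, from (1), and from $a(I)=W$. By Lemma 3.4 we may take $r=1$.

*A lower bound on the optimum.* For $s>0$ let
$$\Phi_j(s)=\sum_i(w_i-s)_+^2+2sW-js^2 .$$
If a summary samples $i$ with probability $\alpha_i$, its $i$th adjusted weight has second moment at least $w_i^2/\alpha_i$. For $\alpha\in(0,1]$ we have $w^2/\alpha+s^2\alpha\ge2sw+(w-s)_+^2$. Summing over items gives $\mathrm{OPT}_j+\|w\|^2\ge\Phi_j(s)$ for every $s$. Since $\Sigma V=\mathbb E\|a\|^2-\|w\|^2$, it suffices to prove
$$\mathbb E\|a\|^2\le\mathbb E\,\Phi_{k-2}(1/\theta).$$

*Fixed threshold.* For light $i\in S$ put $d_i=1-\theta a_i=c_i-\ell q_i$, and let $\Delta=\sum d_i^2$. Heavy items have $a_i=w_i$. Expanding around $1/\theta$ and using $a(I)=W$ gives
$$\|a\|^2=\Phi_{k-2}(1/\theta)+\theta^{-2}(\Delta-3).$$

By (6), $d_i-p_iq_i=c_i(1-1/Z)$. Multiply by $d_i/c_i$ and sum, using $\sum d_i=C-\ell$ and $1/c_i=1+p_i/c_i$. This gives
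$$\Delta=(C-\ell)\Big(1-\frac1Z\Big)+\sum_i\frac{p_i}{c_i}\,d_i(q_i-d_i).$$
Now $d_i(q_i-d_i)\le q_i^2/4$ and $p_iq_i/c_i\le1/Z$, so the last sum is at most $1/(4Z)$.

Put $\chi=k-\mu=m-\sigma$ and $u=P_{k+1}/P_k$. By (2), $C-\ell=\chi+1$, and by (6), $\mathbb E[1/Z\mid\theta]=u$. Therefore
$$\mathbb E[\Delta-3\mid\theta]\le\chi(1-u)-2-\tfrac34u .$$

*Integration.* Let $F=\theta^{-2}\chi P_k$. By (5),
$$\theta^3F'=P_k\big[m\chi(1-u)-2\chi-\sigma-\chi u\big].$$
Hence
$$mP_k\,\mathbb E[\Delta-3\mid\theta]-\theta^3F'\le P_k\big[mu/4-\sigma(1+u)\big].$$
We have $\ell\le\sigma$, and $C\ge m+1-\sigma$ on sets of size $k+1$. So (4) gives $(m+1-\sigma)u\le\sigma$, and the right side above is nonpositive.

The function $F$ is continuous and piecewise smooth. By Lemma 2.1,
$$\mathbb E\big[\theta^{-2}(\Delta-3)\big]\le F(\theta_{\max})-F(0+).$$
Here $F(0+)=0$, because $P_k=O(\theta^k)$ and $k\ge3$. Also $F(\theta_{\max})\le0$, because $\mu\ge k$ there. ∎

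Some surplus cannot be avoided.

**Proposition 4.2.** *For $j\ge2$, no consistent scheme that samples at most $j$ items attains $\mathrm{OPT}_j$ on all inputs, whatever adjusted weights it uses.*

*Proof.* For $n>j$, the strictly convex function $\sum w_i^2(1/\alpha_i-1)$, subject to $0<\alpha_i\le1$ and $\sum\alpha_i\le j$, has minimum $\mathrm{OPT}_j$. Its unique minimizer is $\alpha_i=\min(1,w_i/s)$, with $s$ chosen so that $\sum\alpha_i=j$. An optimal scheme must use these inclusion probabilities, and so it samples exactly $j$ items almost surely.

Let $I$ consist of an item $x$ of weight $j$ and $j^2$ items of weight 1. Then $\alpha_x=j/(j+1)<1$. So some set $H$ of $j$ unit items equals $S(I)$ with positive probability. On that event, consistency forces $S(H\cup\{x\})=H$. But the optimal inclusion probability of $x$ in $H\cup\{x\}$ is 1. ∎

## 5 Variance of a subpopulation

**Theorem 5.1.** *There is an absolute constant $r_0$ such that, for all $k\ge2$, all $r\ge r_0$, all weighted sets and all $y\in\mathbb R^I$,*
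$$\operatorname{Var}(y\cdot a)\le\sum_iv_iy_i^2.\tag{7}$$
*In particular, every $J\subseteq I$ satisfies*
$$\operatorname{Var}a(J)\le\frac{V(J)\,V(I\setminus J)}{V(I)}.\tag{8}$$
*For every $r\ge1$, both inequalities hold with the right side multiplied by 3.*

Since $a(I)$ is constant, (8) follows from (7) with $y=\mathbf 1_J-V(J)/V(I)$. The bound (8) is at most $\min\{V(J),V(I\setminus J)\}$. It has the form of Hájek's asymptotic variance formula for rejective sampling [7], but here it is an inequality for every finite input.

Fix $y$ and put $\mathcal V_r=\theta^2P_k\operatorname{Var}(y\cdot a\mid\theta)$. Lemmas 2.1 and 3.3 give
$$\operatorname{Var}(y\cdot a)=\int\mathcal V_r\,d\lambda .$$
We first bound $\mathcal V_1$, then compare with RC by integrating over $\theta$, and finally use the remaining anchors to absorb the error terms. Unless a limit is indicated, constants in $O(\cdot)$ are absolute.

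### 5.1 One anchor

For a nonnegative vector $\nu$ with total mass $|\nu|$, write $\nu(f)=\sum\nu_if_i$ and $Q(\nu)=\min_z\sum\nu_i(y_i-z)^2$. If $f$ differs from $y$ by a constant, then
$$Q(\nu)=\nu(f^2)-\frac{\nu(f)^2}{|\nu|}=\frac1{|\nu|}\sum_{\{i,j\}}\nu_i\nu_j(y_i-y_j)^2 .$$

In the spirit of Garland's local method, we write the variance as a sum over sets $U$ of size $k+2$. For such a set, let $\ell=\ell(U)$ and $C=C(U)$, and regard $c$ as a vector on $U$. For light $x\in U$ put $\ell_x=\ell+p_x$, and define
$$\nu^x_x=0,\qquad \nu^x_i=\frac{c_i\ell_x}{\ell_x+p_i}\quad(i\in U-x).$$
These vectors have positive mass, since $U$ has $m+2\ge3$ light items.

**Lemma 5.2.** *We have $\mathcal V_1=\langle\Lambda\rangle_{k+2}$, where $\Lambda(U)=\sum_{x\in U}c_x\big(Q(c)-Q(\nu^x)\big)$.*

*Proof.* Given $T$ and $\theta$, the variance of $y\cdot Y_1$ is the sum of $w_iw_j(y_i-y_j)^2$ over pairs outside $T$. Applying (3) twice gives
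$$\theta^2P_k\operatorname{Var}(y\cdot Y_1\mid\theta)=\langle C\,Q(c)\rangle_{k+2}.$$
Given $S_1$ and $\theta$, the variance is $L(S_1)^2Q(q)$. By (6) and (3),
$$\theta^2P_k\,\mathbb E\big[\operatorname{Var}(y\cdot Y_1\mid S_1,\theta)\mid\theta\big]=\langle\ell\,Q(\ell Zq)\rangle_{k+1}=\Big\langle\sum_xc_xQ(\nu^x)\Big\rangle_{k+2},$$
since the vector $\ell Zq$ of the set $U-x$ is $\nu^x$. Subtract and use the law of total variance. ∎

Put
$$Z_i=\sum_{x\in U-i}\frac{c_x}{\ell+p_x},\qquad \varphi=\frac{\ell-C}{\max(\ell,C)}\in[-1,1].$$

**Lemma 5.3.** *For every $U$,*
$$\Lambda\le\sum_{i\in U}c_iy_i^2\,(Z_i+2),\tag{9}$$
$$\Lambda\le\sum_{i\in U}c_iy_i^2\Big[Z_i+c_i\varphi+8\varphi_+^2+O\Big(\frac{1+Z_i}{\ell+1}\Big)\Big].\tag{10}$$

*Proof.* Let $\bar y=c(y)/C$ and $f=y-\bar y$.

For (9), let $c^x$ be $c$ with coordinate $x$ set to zero, and put
$$d_x=Q(c)-Q(c^x)=\frac{c_xf_x^2\,C}{C-c_x}.$$
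Then $d_x=c_xf_x^2+c_xd_x/C$ and $0\le d_x\le Q(c)$, so $\sum_xd_x\le2Q(c)$. Since $\nu^x\ge\frac{\ell_x}{\ell_x+1}c^x$ coordinatewise,
$$\Lambda\le2Q(c)+\sum_x\frac{c_x}{\ell_x+1}Q(c^x).$$
Bounding each $Q(\nu)$ by $\nu(y^2)$ gives (9).

If $\ell<4$, then (10) follows from (9) by enlarging the $O$ term. If $C<\ell/2$, it follows because $8\varphi_+^2\ge2$. So assume $\ell\ge4$ and $C\ge\ell/2$.

Let $B^x=c-\nu^x\ge0$. Since $\nu^x(f)=-B^x(f)$, the Cauchy–Schwarz inequality gives
$$Q(c)-Q(\nu^x)=B^x(f^2)+\frac{B^x(f)^2}{|\nu^x|}\le\frac{C}{|\nu^x|}B^x(f^2).$$
We have $|\nu^x|\ge(C-1)\ell/(\ell+1)$, so $C/|\nu^x|\le1+O(1/\ell)$. Put $\zeta=C/\ell$ and $\beta_i=c_i+p_i\zeta$. Then
$$\sum_xc_xB^x_i=c_i^2+\sum_{x\ne i}\frac{c_xc_ip_i}{\ell_x+p_i}\le c_i\beta_i ,$$
and hence $\Lambda\le(1+O(1/\ell))\sum_ic_i\beta_if_i^2$.

It remains to replace $f$ by $y$. Let $\beta=\max(1,\zeta)$ and $\gamma_i=\beta-\beta_i\ge0$. Using $c(y)=C\bar y$,
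$$\sum_ic_i\beta_i(f_i^2-y_i^2)\le\sum_ic_i\big(2\gamma_iy_i\bar y-\beta\bar y^2\big)\le\sum_ic_iy_i^2\,\frac{\gamma_i^2}{\beta}.$$
If $\zeta\ge1$, then $\gamma_i=c_i(\zeta-1)$ and $\varphi=1/\zeta-1$. If $\zeta<1$, then $\varphi=1-\zeta$ and $\gamma_i=p_i\varphi$. In both cases
$$\beta_i+\gamma_i^2/\beta\le\zeta+c_i\varphi+\varphi_+^2 .$$
Finally $C\le1+(\ell+1)Z_i$, so $\zeta\le Z_i+(1+Z_i)/\ell$. This proves (10). ∎

For light $i\in U$ we have $\pi(U)=p_i\pi^i(U-i)$. The quantities $\ell$ and $Z_i$ are the values of $\ell$ and $Z$ at $U-i$, computed in $I-i$. So for any function $\Psi$,
$$\big\langle\mathbf 1\{i\in U\}\,c_i\Psi(\ell,Z_i)\big\rangle_{k+2}=p_ic_i\big\langle\Psi(\ell,Z)\big\rangle^i_{k+1}.\tag{11}$$

### 5.2 Integrating over the threshold

The next lemma is an integration by parts of the kind used in Stein's method.

**Lemma 5.4.** *Fix $i$, and let $g\ge0$ be bounded and locally Lipschitz on $(0,\min(\theta_{\max},1/w_i))$. Suppose that, almost everywhere on this interval,*
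$$0\le M\le P^i_k+g\,(P^i_{k+1}-P^i_k)-P^i_k\,\theta g'/m .$$
*Then $\int p_ic_iM\,d\lambda\le v_i$.*

*Proof.* By (5), $M-P^i_k\le-(\theta/m)(gP^i_k)'$. The function $\psi=w_i(1/\theta-w_i)$ is positive and decreasing on the interval. So on any compact subinterval $[\theta_0,\theta_1]$,
$$\int_{\theta_0}^{\theta_1}p_ic_i(M-P^i_k)\,d\lambda\le-\int_{\theta_0}^{\theta_1}\psi\,(gP^i_k)'\,d\theta\le(\psi gP^i_k)(\theta_0).$$
The last expression tends to zero as $\theta_0\to0$, since $P^i_k$ vanishes to order $k\ge2$ at zero. Now apply Lemma 2.1 and monotone convergence. ∎

*Proof of the factor 3 in Theorem 5.1.* By (9), (11) and (4),
$$\mathcal V_1\le\sum_iy_i^2p_ic_i\,(P^i_k+2P^i_{k+1}).$$
Integrate, using Lemma 2.1 for the first term and Lemma 5.4 with $g=1$ for the second. Lemma 3.4 extends the bound to all $r$. ∎

### 5.3 Conditional Poisson estimates

To remove the factor 3 we average (10) instead of (9). Fix $\theta$ and a light item $i$. Let $\mathbb E_j$ denote expectation under the law $\pi^i(R)/P^i_j$ on $j$-subsets of $I-i$. Put
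$$P=P^i_k,\qquad P^+=P^i_{k+1},\qquad P^*=\max(P,P^+),\qquad u=P^+/P,$$
$$b=b_i=\mathbb E_k\ell,\qquad \kappa=\mathbb E_{k+1}C,\qquad \delta=\kappa-\mathbb E_kC,\qquad D=\mu-k-2 .$$
Here $\mu$ still refers to $I$. The numbers $P,P^+,b,\kappa$ are positive, since $I-i$ has at least $m+1$ light items.

**Lemma 5.5.**

(a) *We have $u\kappa=b$, $\ \kappa\le m+1$, $\ 0\le\delta\le\min(1,\kappa)$, and $D\le b-\kappa\le D+2$.*

(b) *For $j\in\{k,k+1\}$ we have $|\mathbb E_j\ell-b|\le1$, $\ \mathbb E_j(\ell-b)^2\le b+1$, and $\mathbb E_j\frac1{\ell+1}\le\frac3{b+1}$.*

(c) *Any two light items $i,x$ satisfy $|b_i-b_x|\le1$.*

(d) *We have $\theta b'=2b-(m+1)u\delta$.*

*Proof.* A set of light items of a given size has probability proportional to the product of its odds $o_x=p_x/c_x$. When $t$ light items are chosen, the inclusion odds of $x$ are $o_xe_{t-1}/e_t$, with the polynomials evaluated at the other odds. By Newton's inequality $e_t^2\ge e_{t-1}e_{t+1}$, inclusion probabilities do not decrease with $t$. Conditioning on the presence or absence of one item then shows that distinct indicators have nonpositive covariance.

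(a) Passing from size $k$ to $k+1$ raises the inclusion probabilities by nonnegative amounts that sum to 1. So $\delta\in[0,1]$ and $\mathbb E_{k+1}\ell=b-1+\delta$. Identity (2) for $I-i$ gives $b-\kappa=D+c_i+1-\delta$. The equality $u\kappa=b$ is (4), and the other bounds are immediate.

(b) The first claim was just shown. Nonpositive covariances and $p_x\le1$ give $\operatorname{Var}_j\ell\le\mathbb E_j\ell\le b$, which proves the second. For the third, take expectations in
$$\frac1{\ell+1}\le\frac1{b+1}+\frac{(b-\ell)+(b-\ell)^2}{(b+1)^2}.$$

(c) Consider the law on $k$-subsets of $I$. Let $\bar b$ be the mean of $\ell$ and $\alpha$ the inclusion probability of $i$. Conditioning on $i\notin R$ raises the other inclusion probabilities by nonnegative amounts that sum to $\alpha$. Deleting $i$ also removes the term $p_i(1-\alpha)$ from $\bar b$. So $b_i\in[\bar b-1,\bar b]$ for every light $i$.

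(d) By (5) and (3),
$$\theta(bP)'=(m+1)bP-\Big\langle\sum_{x\in R\text{ light}}(\ell+p_x)\Big\rangle^i_{k+1}=(m+1)bP-P^+\big[(m+1)(b+\delta)-\kappa\big].$$
Subtract $b\,\theta P'$, divide by $P$, and use $u\kappa=b$. ∎

Let $G=D/(b+D_-)$. By (a), $|G|\le1$.

**Lemma 5.6.** *If $b_i\ge1$ for all light $i$, then $\mathcal V_1\le\sum_iy_i^2p_ic_iN_i$, where*
$$N_i=P+P^+(c_iG+8G_+^2)+O(P^*/b).$$

*Proof.* Apply (11) to (10). The term $Z_i$ contributes $P$, by (4).

By (2), $\varphi=D/(\ell+D_-)$. With $\xi=(b-\ell)/(b+D_-)$ we have
$$\varphi-G=\varphi\xi=G\xi+\varphi\xi^2 .$$
Lemma 5.5(b) shows that $\mathbb E_{k+1}(\varphi-G)$ and $\mathbb E_{k+1}(\varphi-G)^2$ are both $O(1/b)$. Together with $\varphi_+^2\le G_+^2+2G_+(\varphi-G)+(\varphi-G)^2$, this handles the two terms in $\varphi$.

For the error term, $\ell+p_x+1\le2(\ell+1)$ and (3) give
$$\Big\langle\frac Z{\ell+1}\Big\rangle^i_{k+1}\le2\Big\langle\frac1{\ell+1}\Big\rangle^i_k .$$
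Lemma 5.5(b) now bounds the whole error term by $O(P^*/b)$. ∎

We next choose $g$ in Lemma 5.4 to match $N_i$. Let $K=10^5$ and $\omega=\min(u,b)$, and set
$$g=\frac{c_ib+8D_+}{b+D_-+K},\qquad M_i=P\Big[1+g(u-1)-\frac{74(1+\omega)}{b+K}\Big].$$

**Lemma 5.7.** *We have $M_i\ge P/2$ and $\int p_ic_iM_i\,d\lambda\le v_i$. There is an absolute constant $A>0$ such that $N_i\le(1+A/b)M_i$ whenever $b\ge K$.*

*Proof. Lower bound.* We show that
$$M_i\ge\tfrac12P\big(1+g\,(u-1)_+\big).\tag{12}$$
If $u\le1$, then Lemma 5.5(a) gives $D\le0$ and $g\le b/(b-D)\le b/\kappa=u$. So $g(u-1)\ge-1/4$. When $\omega\le100$, the fraction in $M_i$ is at most $1/4$, and (12) follows for every $u$.

When $\omega>100$, we have $\kappa=b/u<b/100$, so $D\ge b-\kappa-2\ge b/2$. Then $g\ge4b/(b+K)$, and
$$g(u-1)\ge\frac{2bu}{b+K}\ge\frac{200\,\omega}{b+K}\ge\frac{148(1+\omega)}{b+K}.$$
This gives (12) again.

*The integral.* The function $g$ is locally Lipschitz, and $0\le g\le9$. Lemma 5.5(a) gives $b\le(m+1)\omega$ and $u\delta\le\omega$, so (d) gives $|\theta b'|\le4m\omega$. Also
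$$0\le\theta D'=\sigma=m+2+D\le3m+2m\omega .$$
Since $c_i$ is decreasing,
$$\theta g'\le\frac{10|\theta b'|+17\sigma}{b+K}\le\frac{74\,m(1+\omega)}{b+K}.$$
So Lemma 5.4 applies to $M_i$.

*Comparison with $N_i$.* Let $b\ge K$. By Lemma 5.5(a), $b(P^+-P)=(b-\kappa)P^+\ge DP^+$. Therefore
$$g(P^+-P)\ge P^+(c_iG+8G_+^2)\,\frac{b+D_-}{b+D_-+K}\ge P^+\Big(c_iG+8G_+^2-\frac{9K}b\Big).$$
Since $P(1+\omega)\le2P^*$, we obtain $N_i\le M_i+O(P^*/b)$.

It remains to check that $M_i\ge P^*/8$. For $u\le4$ this follows from (12). For $u>4$ we have $\kappa<b/4$, so $D\ge b/2$ and $g\ge2$. Then (12) gives $M_i\ge P^+/2$. ∎

### 5.4 Several anchors

**Lemma 5.8.** *For $r\ge2$, every $\theta$ and every $\varepsilon\in[0,1]$,*
$$\mathcal V_r\le(1-\varepsilon)^2\,\mathcal V_1+\frac{\varepsilon^2}{r-1}\sum_iy_i^2p_ic_i\,(b_i+1)P^i_k .$$

*Proof.* By Lemma 3.4, $a$ is the conditional expectation, given $S$ and $\theta$, of
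$$(1-\varepsilon)\,a^{(1)}+\frac{\varepsilon}{r-1}(Y_2+\dots+Y_r).$$
So it suffices to bound the variance of this mixture. Given $\theta$, the errors $a^{(1)}-w,\ Y_2-w,\dots,Y_r-w$ are martingale differences and hence orthogonal. Given the past, the variance of $y\cdot Y_t$ is at most $L(T)\sum_{i\notin T}w_iy_i^2$. Finally,
$$\Big\langle\ell\sum_{i\notin R}p_iy_i^2\Big\rangle_k=\sum_iy_i^2p_ic_i\,(b_i+p_i)P^i_k ,$$
and $p_i\le1$. ∎

The estimator does not depend on $\varepsilon$. We may therefore choose $\varepsilon$ using quantities that the sketch does not contain.

*Proof of (7).* Let $r_0=1+\lceil\max(2K+4,\,8A)\rceil$ and $r\ge r_0$. Fix $\theta$. Put $\mathcal M=\sum_iy_i^2p_ic_iM_i$, and let $b^*$ be the largest $b_i$ over light items. Since $M_i\ge P^i_k/2$, Lemma 5.8 gives
$$\mathcal V_r\le(1-\varepsilon)^2\,\mathcal V_1+\frac{2\varepsilon^2(b^*+1)}{r-1}\,\mathcal M .$$

If $b^*<K+1$, the choice $\varepsilon=1$ gives $\mathcal V_r\le\mathcal M$.

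Otherwise, Lemma 5.5(c) gives $b_i\ge\max(K,b^*/2)$ for all light $i$. By Lemmas 5.6 and 5.7, $\mathcal V_1\le(1+2A/b^*)\mathcal M$. The choice $\varepsilon=2A/(b^*+2A)$ then gives
$$\mathcal V_r\le\Big(1-\varepsilon+\frac{8A\,\varepsilon}{r-1}\Big)\mathcal M\le\mathcal M .$$

Integrating and using Lemma 5.7, we get $\operatorname{Var}(y\cdot a)\le\int\mathcal M\,d\lambda\le\sum_iv_iy_i^2$. ∎

## 6 Conclusion

The benefit of a known total weight, which Cohen and Kaplan obtained for WS sketches, can be combined with the efficiency of priority sampling. Only a bounded number of the stored items need to be chosen by exponential ranks. For consistent schemes, the number of extra items needed to match the optimal average variance at all subpopulation sizes is between one and three. No bounded number suffices for WS sketches.

We have not determined which of the three values is correct. The constant $r_0$ produced by our proof is very large, so the one-anchor sketch is the practical version. We also make no claim that each pairwise covariance is negative, as it is for SC. In our analysis, inequality (7) takes the place of that property.

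## References

[1] N. Anari, A. Haqi, and E. Ma. On rounding on the hypersimplex. arXiv:2606.00996, 2026.

[2] T. Cesari and R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.

[3] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. SODA 2009. Full version: arXiv:0803.0473.

[4] E. Cohen and H. Kaplan. Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.

[5] Des Raj. Some estimators in sampling with varying probabilities without replacement. *J. Amer. Statist. Assoc.* 51, 1956.

[6] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54(6), 2007.

[7] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1964.

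[8] W. Kool, H. van Hoof, and M. Welling. Estimating gradients for discrete random variables by sampling without replacement. ICLR 2020. arXiv:2002.06043.

[9] H. Midzuno. On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.* 3, 1952.

[10] M. N. Murthy. Ordered and unordered estimators in sampling without replacement. *Sankhyā* 18, 1957.

[11] E. Ohlsson. Sequential Poisson sampling. *J. Official Statistics* 14(2), 1998.

[12] M. R. Sampford. On sampling without replacement with unequal probabilities of selection. *Biometrika* 54, 1967.

[13] M. Szegedy. The DLT priority sampling is essentially optimal. STOC 2006.

[14] M. Szegedy and M. Thorup. On the variance of subset sum estimation. ESA 2007. arXiv:cs/0702029.
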